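# When Personalized Heads Undo Consensus: Sharp Learning-Rate and Batch-Size Thresholds for Serverless Federated Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when serverless federated critic learning converges if the personalized heads are trained along with the shared critic. The FedCritic-MIMO framework trains its heads but freezes them in its analysis. We show that training them creates a phase transition, even with exact communication and a vanishing learning rate. Peer-to-peer fusion slowly shrinks the shared features and inflates the heads, while gradient noise pushes the other way. An explicit drift exponent $\Lambda$ measures the net effect at a stationary point. Let the learning rate be $ct^{-\alpha}$. If $\Lambda>0$ and either $\alpha<1/2$, or $\alpha=1/2$ and $2c^2\Lambda>1$, then convergence to that point has probability zero from every initialization, even up to rescaling. In the other non-boundary cases, a nondegenerate minimizer attracts the iterates with high probability. For $\alpha=1/2$ and $0<2c^2\Lambda<1$, the angle between the features of different controllers decays with the exact exponent $1/2-c^2\Lambda$. For $\alpha<1/2$, there is a critical batch size *above* which convergence is lost. A local head shrinkage of second order in the learning rate restores convergence without additional communication.

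**Index Terms**—Serverless learning, federated reinforcement learning, personalized critics, consensus, rescaling symmetry, stochastic approximation, Open RAN.

## I. Introduction

In an open and disaggregated radio access network (RAN), neighboring base stations (BSs) face related control problems but may have no common trainer. FedCritic-MIMO [1] lets them cooperate by splitting each critic in two. A shared feature extractor is fused with those of the neighbors, using weights computed from measured interference. A personalized head stays at the BS and absorbs what is specific to its cell.

The guarantee in [1] bounds the stationarity and consensus errors of the shared parameters *with the heads frozen*. The algorithm, however, updates the heads in every round. This gives the network a second way to reduce its consensus error. Dividing a shared ReLU feature by a large number and multiplying its head weights by the same number leaves every critic unchanged. It also makes the shared parameters closer, although the BSs agree no better than before.

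We therefore ask: *does training exploit this freedom, and how fast must the learning rate decay for the BSs to learn a common representation?* With frozen heads and bounded gradients, every vanishing learning rate gives consensus. With trained heads, the answer is a sharp threshold that depends on the graph, the heterogeneity, the gradient noise, and even the constant in the learning rate.

### A. Related Work

*1) Shared Representations with Personalized Heads:* Methods that maintain a single copy of the representation have been analyzed for regression [2], temporal-difference learning [3], and actor–critic learning [4]. The closest serverless result with trained heads is DePRL [5]. It attains an $\mathcal O(1/\sqrt{NT})$ rate with horizon-tuned constant steps, assuming globally Lipschitz gradients and uniformly bounded heterogeneity. The latter assumption excludes the models studied here, because rescaling a feature multiplies its gradient heterogeneity by an arbitrary factor.

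*2) Nonconvex Decentralized Optimization:* Under bounded gradients, decentralized gradient descent reaches consensus with steps of order $t^{-\alpha}$ for every $\alpha\in(0,1]$ [6]. Constant-step methods can diverge when the local gradients are not Lipschitz [7]. For models with shared and local factors, Zhu *et al.* [8, Prop. 3] used identity (2) below to show that every critical point of the consensus-penalized objective is in exact consensus. Their convergence theorems use exact gradients and are conditional on bounded iterates.

*3) Symmetry and Slow Drift:* Gradient flow conserves the difference between the squared incoming and outgoing weights of a ReLU unit [9]. Finite steps and weight decay break this law [10]. Ziyin *et al.* [11] showed that the noise of centralized stochastic gradient descent (SGD) drives this difference toward an equilibrium. Drift along manifolds of minimizers has been described over $\mathcal O(\eta^{-2})$ steps for SGD [12] and local SGD [13].

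*4) Positioning of This Work:* We use the conserved quantity of [9], and our limit (14) reduces to the noise balance of [11] when fusion is replaced by a server. Serverless fusion adds a competing drift, which can destroy that equilibrium. We resolve this competition over an infinite horizon, along which the parameters may be unbounded. To the best of our knowledge, these are the first matching convergence and non-convergence conditions for serverless SGD with trained heads. The proofs borrow the corrector technique of stochastic approximation [14] and a bound on weighted pseudoinverses due to Stewart and Todd [15], [16].

### B. Contributions

- We derive an exact balance law for the heads and identify its drift exponent $\Lambda$. The fusion weights may depend on the same rollout as the gradients, as they do in [1].
- We prove almost sure non-convergence above an explicit threshold, for every initialization and without any curvature assumption.
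- We prove local convergence below the same threshold, with exact exponents for head growth, feature disagreement, and consensus error.
- We deduce a critical batch size and a communication-free remedy.

## II. System Model

### A. Critic Parameterization and Training Recursion

BS $n\in\{1,\ldots,N\}$ holds shared parameters $\psi_n$ and a head $\omega_n$. Write $\Psi=[\psi_1,\ldots,\psi_N]$, $\Omega=[\omega_1,\ldots,\omega_N]$, and $X=(\Psi,\Omega)$. As in [1], the policy and the regression targets are fixed. The total expected critic loss is $F(X)=\sum_nF_n(\psi_n,\omega_n)$, and the federated objective is
$$f(\psi,\Omega)=F(\psi\mathbf 1^T,\Omega).$$

A joint rollout $\xi$ yields stochastic gradients $G(X;\xi)=[g_1,\ldots,g_N]$ with respect to $\Psi$ and $H(X;\xi)=[h_1,\ldots,h_N]$ with respect to $\Omega$. It also yields a fusion matrix $W(\xi)$. For $t\ge t_0\ge3$, we study
$$\Psi^{t+1}=(\Psi^t-\eta_tG^t)W^t,\qquad \Omega^{t+1}=(1-\beta\eta_t^2)\Omega^t-\eta_tH^t,\qquad \eta_t=ct^{-\alpha},\tag{1}$$
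where $c>0$, $0<\alpha<1$, and $\beta\ge0$.

For $\beta=0$, this is the recursion of [1] with trained heads and zero tracking error, which is the most favorable case of its guarantee. The parameter $\beta$ models the remedy. Taking $t_0$ large makes all steps small.

We write $J=\mathbf 1\mathbf 1^T/N$, $\Pi=I-J$, $\bar\psi=\Psi\mathbf 1/N$, and $Y=\Psi\Pi$. Norms are Euclidean or Frobenius unless marked otherwise. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the history before rollout $\xi^t$.

### B. Rescaling Symmetry and Assumptions

Suppose that the last shared layer has $r\ge1$ ReLU or linear units and that each head starts with an affine map. For $1\le j\le r$, let $\psi_{n,j}$ contain the incoming weights and bias of unit $j$, and let $\omega_{n,j}$ contain its outgoing weights. Block $j=0$ collects all other parameters. The corresponding row blocks are $\Psi_j,\Omega_j,G_j,H_j,Y_j$.

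For $a\in(0,\infty)^r$ and $a_0=1$, let $T_a$ map each $(\Psi_j,\Omega_j)$ to $(a_j\Psi_j,\Omega_j/a_j)$. This map changes no critic. Differentiating this invariance gives
$$\langle\psi_{n,j},g_{n,j}\rangle=\langle\omega_{n,j},h_{n,j}\rangle,\qquad j\ge1,\tag{2}$$
$$G_j(X;\xi)=a_jG_j(T_aX;\xi),\qquad H_j(X;\xi)=a_j^{-1}H_j(T_aX;\xi),\qquad j\ge0.\tag{3}$$
No other property of the architecture is used.

**Assumption 1.**

- **(A1)** The rollouts $\xi^t$ are i.i.d. Each $W(\xi)$ is symmetric and doubly stochastic, with $\|W(\xi)-J\|_2\le\lambda$ for a fixed $\lambda\in(0,1)$.
- **(A2)** Identities (2) and (3) hold.
- **(A3)** The point $x^\star=(\psi^\star,\Omega^\star)$ is stationary for $f$, with $\psi_j^\star\ne0$ and $\|\Omega_j^\star\|=1$ for $j\ge1$. Near $X^\star=(\psi^\star\mathbf 1^T,\Omega^\star)$, the loss $F$ is $C^3$ and $(G,H)$ is an unbiased, uniformly bounded estimate of $\nabla F$. This estimate is mean-square continuous at $X^\star$.

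The gradients may be correlated across BSs and with the weights. The condition $\|\Omega_j^\star\|=1$ only selects a representative under rescaling. Our positive results also need the following.

**Assumption 2.** The Hessian $\nabla^2f(x^\star)$ is positive semidefinite. Its kernel is spanned by the rescaling directions $k_1,\ldots,k_r$, where $k_j$ equals $(\psi_j^\star,-\Omega_j^\star)$ on block $j$ and is zero elsewhere.

## III. Reformulation in Scale-Free Variables

### A. Measures of Agreement

Define the head scales $a_{j,t}=\|\Omega_j^t\|$ for $j\ge1$, and let $a_{0,t}=1$. The distance to $X^\star$ up to rescaling is
$$d_t=\|T_{a_t}X^t-X^\star\|,\tag{4}$$
with $d_t=\infty$ if a scale vanishes. Convergence of the parameters to any rescaled copy of $X^\star$ implies $d_t\to0$.

We compare the consensus error $\mathcal E_\psi^t=\|Y^t\|^2/N$ of [1] with the angular disagreement
$$\chi_t=\max_{j\ge1}\max_{n,b}\left\|\frac{\psi^t_{n,j}}{\|\psi^t_{n,j}\|}-\frac{\psi^t_{b,j}}{\|\psi^t_{b,j}\|}\right\|,$$
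which no rescaling at any BS can change.

### B. Drift Exponent

Let $G^\star=\nabla_\Psi F(X^\star)$ and $\bar W=\mathbb EW(\xi)$. Stationarity gives $G^\star\mathbf 1=0$, so $G^\star$ is the heterogeneity that remains after personalization. For $j\ge1$, set
$$Z_j=G_j^\star(I-\bar W)^\dagger,\qquad \Gamma_j=\mathbb E[G_j(X^\star;\xi)\Pi W(\xi)],$$
$$\kappa_j=\langle\Gamma_j,Z_j\rangle,\qquad \nu_j=\tfrac1N\mathbb E\|G_j(X^\star;\xi)\mathbf 1\|^2,\qquad \mu_j=\mathbb E\|H_j(X^\star;\xi)\|^2.$$
The drift exponents are
$$\Lambda_j=2\kappa_j-\nu_j-2\beta,\qquad \Lambda=\max_{j\ge1}\Lambda_j.\tag{5}$$

If the weights are independent of the gradients, then
$$\kappa_j=\sum_{i=2}^N\frac{\lambda_i}{1-\lambda_i}\|G_j^\star v_i\|^2,\tag{6}$$
where $(\lambda_i,v_i)$ are the orthonormal eigenpairs of $\bar W$ on $\mathbf 1^\perp$. Self-weights above $1/2$, such as the value $0.55$ in [1], make every $\lambda_i$ positive. In that case $\kappa_j>0$ whenever $G_j^\star\ne0$.

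## IV. Sharp Convergence Thresholds

Throughout, $C$ denotes a constant that depends on the model, $X^\star$, and $(c,\alpha,\beta)$, but not on $t_0$ or the initialization. We write $x^+=\max\{x,0\}$.

### A. Balance Between Heads and Shared Features

For $j\ge1$, define $D_{j,t}=\|\Omega_j^t\|^2-N\|\bar\psi_j^t\|^2$.

**Lemma 1** (Exact balance law). *Under (A1) and (A2),*
$$D_{j,t+1}-D_{j,t}=-2\eta_t\langle Y_j^t,G_j^t\rangle-\frac{\eta_t^2}{N}\|G_j^t\mathbf 1\|^2-2\beta\eta_t^2a_{j,t}^2+\|\Omega_j^{t+1}-\Omega_j^t\|^2.\tag{7}$$

*Proof:* See Appendix A.

Each BS is displaced from the average along its own descent direction, so the first term tends to be positive. Larger heads produce larger gradients by (3), and hence a larger displacement. The next lemma quantifies this feedback.

**Lemma 2** (Averaged balance law). *Under Assumption 1, there are events $\mathcal A_i$, $i\ge t_0$, with $\mathbb P(\mathcal A_i^c)\le4r\exp(-\eta_i^{-1/3})$ and the following property. For every $\delta\in(0,1)$ there are $\varepsilon_\delta>0$ and $t_\delta$, independent of $t_0$ and the initialization, such that (a) and (b) hold on $\mathcal A_i$ for all $t\ge i\ge t_\delta$ and $j\ge1$. Here $e_i=C(\|Y_j^i\|^2+\eta_i^{1/3})$.*

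*(a) If $d_l\le\varepsilon_\delta$ and $\eta_la_{j,l}^2\le1$ for $i\le l\le t$, then*
$$D_{j,t}-D_{j,i}\ge(\Lambda_j-\delta)\sum_{l=i}^{t-1}\eta_l^2a_{j,l}^2-e_i.\tag{8}$$

*(b) If also $\eta_la_{j,l}^{-2}\le1$ for $i\le l\le t$, then*
$$\Big|D_{j,t}-D_{j,i}-\sum_{l=i}^{t-1}\eta_l^2\big(\Lambda_ja_{j,l}^2+\mu_ja_{j,l}^{-2}\big)\Big|\le\delta\sum_{l=i}^{t-1}\eta_l^2\big(a_{j,l}^2+a_{j,l}^{-2}\big)+e_i.\tag{9}$$

*Proof:* See Appendix B.

### B. Effective Learning Rate and Disagreement

After normalization, feature $j$ is trained at rate $\eta_ta_{j,t}^2$, and its head weights at rate $\eta_ta_{j,t}^{-2}$. The first rate forces a proportional disagreement. Let $P_j$ be the orthogonal projection onto $(\psi_j^\star)^\perp$.

**Lemma 3** (Forced disagreement). *Under Assumption 1, if $\kappa_j>0$, there is $p>0$ such that whenever $d_t\le p$,*
$$\mathbb P_t\big(\|P_jY_j^t\|+\|P_jY_j^{t+1}\|\ge p\,\eta_ta_{j,t}\big)\ge p.\tag{10}$$

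*Proof:* See Appendix C.

Conversely, the iterates track $X^\star$ while all effective rates are small, however different these rates are from one another. Define
$$\gamma=\min\{\alpha,1-\alpha\},\qquad m_t=\max_{0\le j\le r}(a_{j,t}^2+a_{j,t}^{-2}),\qquad u_t=m_tt^{-\gamma},\qquad \rho_t=\sqrt{u_t\log t}.$$

**Lemma 4** (Tracking uniformly in the scales). *Under Assumptions 1 and 2, there is $\varepsilon_{\rm tr}>0$ such that, if $Y^{t_0}=0$ and $d_{t_0}\le\varepsilon_{\rm tr}$, the following holds with probability at least $1-C/t_0$. For every $t>t_0$ such that $\rho_l\le\varepsilon_{\rm tr}$ for $t_0\le l<t$,*
$$d_t\le C(d_{t_0}+\rho_{t-1}),\qquad \rho_t\le2\rho_{t-1},\qquad \|Y_j^t\|\le C\eta_ta_{j,t}\quad(j\ge0).\tag{11}$$
*If $\rho_l\le\varepsilon_{\rm tr}$ for all $l$ and $\rho_l\to0$, then $d_t\to0$.*

*Proof:* See Appendix D.

### C. Main Results

We call the recursion **supercritical** at $X^\star$ if

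- $\alpha<1/2$ and $\Lambda>0$, or
- $\alpha=1/2$ and $2c^2\Lambda>1$.

We call it **subcritical** if

- $\alpha<1/2$, $\Lambda<0$, and every $\mu_j>0$, or
- $\alpha=1/2$ and $2c^2\Lambda<1$, or
- $\alpha>1/2$.

**Theorem 1.** *Under Assumption 1, suppose that the recursion is supercritical. There is $\varepsilon>0$ such that, for every $t_0$ and every initialization,*
$$\limsup_{t\to\infty}d_t\ge\varepsilon\quad\text{almost surely}.$$

*Proof:* See Appendix E.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that the recursion is subcritical. There is $\varepsilon>0$ with the following property. Fix an initial point with common shared parameters and distance (4) at most $\varepsilon$. With probability tending to one as $t_0\to\infty$, we have $d_t\to0$ and the following statements hold.*

*(i) If $\alpha=1/2$, then for every $j\ge1$,*
$$a_{j,t}^2=t^{\,c^2\Lambda_j^++o(1)}.\tag{12}$$
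*If moreover $\Lambda>0$, then*
$$\limsup_{t\to\infty}\frac{\log\chi_t}{\log t}=-\frac12+c^2\Lambda,\qquad \limsup_{t\to\infty}\frac{\log\mathcal E_\psi^t}{\log t}=-1+c^2\Lambda.\tag{13}$$

*(ii) If $\alpha\le1/2$ and $\Lambda_j<0<\mu_j$, then*
$$a_{j,t}^4\to\frac{\mu_j}{\nu_j+2\beta-2\kappa_j}.\tag{14}$$

*Proof:* See Appendix F.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that every $\nu_j$ and $\mu_j$ is positive.*

*(i) Let $\alpha<1/2$ and $\beta=0$, let $W$ be deterministic, and suppose that some $\kappa_j>0$. Average the gradients over $B$ independent rollouts per round, and let $\nu_j^{(1)}$ be the value of $\nu_j$ for $B=1$. Define*
$$B_\star=\min_{j:\,\kappa_j>0}\frac{\nu_j^{(1)}}{2\kappa_j}.$$
*The iterates converge as in Theorem 2 if $B<B_\star$, and fail to converge as in Theorem 1 if $B>B_\star$.*

*(ii) With a server, that is, $W=J$, Theorem 2 applies for every $c$ and $\alpha$.*

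*(iii) Without a server, the same is true whenever $\beta>\max_j(\kappa_j-\nu_j/2)$.*

*Proof:* See Appendix G.

**Remark 1.** The consensus error gives little warning of the transition. As $c$ increases to $c_\star=(2\Lambda)^{-1/2}$, the decay exponent of $\chi_t$ in (13) tends to zero, while $\mathcal E_\psi^t$ still decays faster than $t^{-1/2}$. Near the threshold, almost all of that decay comes from shrinking features.

**Remark 2.** Theorem 1 applies even when $x^\star$ is a global minimizer. Theorem 2 is local, and Assumption 2 excludes further continuous symmetries, such as those of inner ReLU layers. We do not treat the boundary $2c^2\Lambda=1$ at $\alpha=1/2$, the boundary $\Lambda=0$ at $\alpha<1/2$, or nonzero compression and triggering errors. The frozen-head theorem of [1] is unaffected.

## V. Analytical Example

### A. Setup

All values in this section follow from closed forms. We use the radius-2 ring and self-weight $0.55$ of [1], with $N\ge5$, equal edge scores, and $\beta=0$.

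Each critic is $\omega_n\psi_n^To$, with a scalar head and $o$ uniform on $\{\pm1\}^3$. Its target is $y_n^To$ plus independent, equiprobable $\pm\sigma$ noise, where
$$y_n=\big(1,\ \varsigma\cos(2\pi n/N),\ \varsigma\sin(2\pi n/N)\big)^T,\qquad 0<\varsigma^2<2.$$
In each round, every BS averages half the squared error over $B$ independent samples.

Up to a constant, $f=\frac12\sum_n\|\omega_n\psi-y_n\|^2$. It is minimized at $\psi^\star=(\sqrt N,0,0)^T$ and $\omega_n^\star=N^{-1/2}$. The matrix $[y_1,\ldots,y_N]$ has singular values $\sqrt N$ and $\varsigma\sqrt{N/2}$, the latter twice. The largest is simple, which gives Assumption 2.

The rows of $G^\star$ are eigenvectors of $W$, or zero, with eigenvalue
$$\lambda_2=0.55+0.225\big(\cos(2\pi/N)+\cos(4\pi/N)\big),$$
and $\|G^\star\|^2=\varsigma^2$. The single-sample gradient $g_n$ has variance $(2\varsigma^2+3\sigma^2)/N$. Hence $\mu_1>0$ and
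$$\Lambda=\frac{2\varsigma^2\lambda_2}{1-\lambda_2}-\frac{2\varsigma^2+3\sigma^2}{NB}.$$

### B. Thresholds

Take $N=7$, $\varsigma=0.1$, and $\sigma=1$. Then $\Lambda\approx0.0356-0.431/B$.

For every $\alpha<1/2$, Theorem 2 gives convergence with $B\le12$ samples per round. With $B\ge13$, convergence to the minimizer has probability zero. For $\alpha=1/2$ and $B=128$, the threshold is $c_\star\approx3.94$.

Larger rings are more fragile, since $1-\lambda_2=\Theta(N^{-2})$. For fixed $B$, this gives $c_\star=\Theta(1/N)$. It also gives $B_\star=\Theta(N^{-3})$, so no batch size works with $\alpha<1/2$ once the ring is large enough.

## VI. Conclusion

This paper characterized the convergence of serverless federated critic learning with trained heads. Fusion and gradient noise move the head scales in opposite directions. When fusion dominates, the effective learning rate of the shared features can grow even though the nominal rate vanishes. The resulting thresholds on the learning rate and batch size are sharp, and a sufficiently strong second-order head shrinkage removes them. The boundary cases, compressed exchange, and evolving policies remain open.

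## Appendix A: Proof of Lemma 1

Drop the index $j$, and let $\Delta$ denote a one-round increment. From (1),
$$\Delta\|\Omega\|^2=-2\beta\eta^2a^2-2\eta\langle\Omega,H\rangle+\|\Delta\Omega\|^2.$$
Fusion preserves the average, so $\Delta\bar\psi=-\eta G\mathbf 1/N$ and
$$N\Delta\|\bar\psi\|^2=-2\eta\langle\Psi-Y,G\rangle+\eta^2\|G\mathbf 1\|^2/N.$$
Subtracting and using (2) proves (7). ∎

We also record estimates used in the remaining proofs. Fix a small $\varepsilon_0>0$ and suppose $d_t\le\varepsilon_0$. By (3), (A3), and $Y^{t+1}=(Y^t-\eta_tG^t\Pi)W^t$, for $j\ge0$,
$$\|G_j^t\|\le Ca_{j,t},\qquad \|H_j^t\|\le C/a_{j,t},\qquad \|Y_j^{t+1}\|\le\lambda\|Y_j^t\|+C\eta_ta_{j,t}.\tag{A.1}$$
For $j\ge1$,
$$|a_{j,t+1}-a_{j,t}|\le\|\Delta\Omega_j^t\|\le C\eta_t/a_{j,t}+\beta\eta_t^2a_{j,t},\tag{A.2}$$
$$D_{j,t}=a_{j,t}^2-\big(N\|\psi_j^\star\|^2+\mathcal O(d_t)\big)a_{j,t}^{-2}.\tag{A.3}$$
In particular,
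$$D_{j,t}\le a_{j,t}^2\le D_{j,t}^++C,\qquad a_{j,t}^{-2}\le C\big(1+(-D_{j,t})^+\big).\tag{A.4}$$

## Appendix B: Proof of Lemma 2

Fix $i$ and $j$, and drop $j$. Set
$$x_l=\eta_l^2a_l^2,\qquad x_l'=\eta_l^2a_l^{-2},\qquad A_t=\sum_{l=i}^{t-1}x_l,\qquad A_t'=\sum_{l=i}^{t-1}x_l'.$$
Let $\tau$ be the first $l\ge i$ with $d_l>\varepsilon_0$ or $\eta_la_l^2>1$. Before $\tau$, we have $x_l\le\eta_i$, and (A.1) gives $\|Y^{l+1}\|^2\le\lambda\|Y^l\|^2+Cx_l$. Thus, for $i\le t\le\tau$,
$$\|Y^t\|^2\le\|Y^i\|^2+C\eta_i,\qquad \sum_{l=i}^t\|Y^l\|^2\le C(\|Y^i\|^2+A_t).\tag{B.1}$$
In this proof, $o(1)$ denotes a quantity that tends to zero uniformly as $i\to\infty$ and $\max_{i\le l\le t}d_l\to0$.

*Step 1: Corrected increment.* Define $\Theta_l=2\eta_la_l\langle Y^l,Z\rangle$ and
$$I_l=-2\eta_l\langle Y^l,G^l\rangle-\frac{\eta_l^2}{N}\|G^l\mathbf 1\|^2-2\beta x_l-2\eta_la_l\langle Y^{l+1}-Y^l,Z\rangle.$$
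Lemma 1 gives
$$\Delta(D_l-\Theta_l)=I_l+\|\Delta\Omega^l\|^2-2(\eta_{l+1}a_{l+1}-\eta_la_l)\langle Y^{l+1},Z\rangle.\tag{B.2}$$
We have $|\eta_{l+1}a_{l+1}-\eta_la_l|\le\eta_l\|\Delta\Omega^l\|+\sqrt{x_l}/l$. The last term of (B.2) is therefore $o(1)(\|\Delta\Omega^l\|^2+x_l+\|Y^l\|^2)$.

By (3) and mean-square continuity,
$$\mathbb E_lG^l=a_l(G^\star+o(1)),\qquad \tfrac1N\mathbb E_l\|G^l\mathbf 1\|^2=a_l^2(\nu+o(1)),\qquad \mathbb E_lY^{l+1}=Y^l\bar W-\eta_la_l(\Gamma+o(1)).$$
Since $Z(I-\bar W)=G^\star$, the two terms of $\mathbb E_lI_l$ containing $\langle Y^l,G^\star\rangle$ cancel. Hence
$$\mathbb E_lI_l=\Lambda_jx_l+o(1)(x_l+\|Y^l\|^2).\tag{B.3}$$

*Step 2: Fluctuations.* Suppose that a martingale $M$ starts at zero and has increments bounded by predictable numbers $\sigma_l$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-\theta z}$,
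$$|M_t|\le\frac\theta2\sum_{l<t}\sigma_l^2+z\quad\text{for all }t.$$
Take $\theta=\eta_i^{-2/3}$ and $z=\eta_i^{1/3}$, and apply this to two martingales.

The first is $M_t=\sum_{l=i}^{t-1}(I_l-\mathbb E_lI_l)$, stopped at $\tau$. Here $\sigma_l^2\le Cx_l(x_l+\|Y^l\|^2)$, so (B.1) gives
$$|M_t|\le C\eta_i^{1/3}(1+A_t+\|Y^i\|^2).$$
The second is $M_t'=\sum_{l=i}^{t-1}\eta_l^2(\|H^l\|^2-\mathbb E_l\|H^l\|^2)$, stopped at $\tau$ or when $\eta_la_l^{-2}>1$. Here $\sigma_l^2\le C\eta_ix_l'$, so
$$|M_t'|\le C\eta_i^{1/3}(1+A_t').$$
Let $\mathcal A_i$ be the event that both bounds hold for every $j$.

*Step 3: Summation.* For $i\le t<\tau$, (B.1) gives $|\Theta_t|\le C(\eta_i+\|Y^i\|^2)$. Summing (B.2) and using (B.1) and (B.3), we obtain on $\mathcal A_i$
$$D_t-D_i=(\Lambda_j+o(1))A_t+(1+o(1))\sum_{l=i}^{t-1}\|\Delta\Omega^l\|^2+\mathcal O(\|Y^i\|^2+\eta_i^{1/3}).$$
The middle term is nonnegative, which proves (a).

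For (b), the bound $|\langle\Omega^l,H^l\rangle|\le C$ gives $\|\Delta\Omega^l\|^2=\eta_l^2\|H^l\|^2+o(1)(x_l+x_l')$. Moreover, $\eta_l^2\mathbb E_l\|H^l\|^2=(\mu+o(1))x_l'$. The bound on $M_t'$ now yields (9). ∎

## Appendix C: Proof of Lemma 3

Since $\nabla_\Omega F(X^\star)=0$, taking expectations in (2) shows that every column of $G_j^\star$ is orthogonal to $\psi_j^\star$. Thus $P_jZ_j=Z_j$ and $\kappa_j=\langle P_j\Gamma_j,Z_j\rangle$. It follows that $\bar v:=\|P_j\Gamma_j\|>0$.

Let $v=\|P_jG_j^t\Pi W^t\|/a_{j,t}$. The recursion for $Y$ gives
$$\|P_jY_j^t\|+\|P_jY_j^{t+1}\|\ge\eta_ta_{j,t}v.$$
For small $d_t$, we have $v\le C$ by (A.1), and $\mathbb E_tv\ge\bar v/2$ by Jensen's inequality and continuity. Hence $\mathbb P_t(v\ge\bar v/4)\ge\bar v/(4C)$, and any sufficiently small $p$ works. ∎

## Appendix D: Proof of Lemma 4

*Step 1: Disagreement.* Note that $\eta_lm_l\le cu_l$ and $1/l\le u_l$. While $d_l\le\varepsilon_0$ and $u_l$ is small, (A.2) gives $a_{j,l+1}/a_{j,l}=1+\mathcal O(u_l)$. Consequently $\rho_{l+1}\le2\rho_l$ and $\eta_{l+1}a_{j,l+1}\ge\frac{1+\lambda}2\eta_la_{j,l}$. Induction in (A.1), starting from $Y^{t_0}=0$, then gives
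$$\|Y_j^{l+1}\|\le C\eta_{l+1}a_{j,l+1}.\tag{D.1}$$

*Step 2: Freezing the scales.* Consider a round $i$ at which (D.1) holds. Write $a,d,m,u,\rho$ for the values at $i$, and suppose $d,\rho\le\varepsilon'$. We will choose first a large constant $L\ge1$ and then a small $\varepsilon'$. The constants $C$ in Steps 2–4 do not depend on these choices.

Let $i'$ be the first time with $\sum_{l=i}^{i'-1}\eta_l\ge Lm$. For $l\ge i$, both $1/l$ and $\eta_l^2$ are at most $Ci^{-\gamma}\eta_l$. Therefore
$$\sum_{l=i}^{i'-1}(l^{-1}+\eta_l^2)\le CLu,\qquad i'\le(1+CLu)i\le2i.\tag{D.2}$$

On this window, set $\hat X^l=T_aX^l$ and $q_l=\|\hat X^l-X^\star\|$. Let $z^l=(\hat\Psi^l\mathbf 1/N,\hat\Omega^l)-x^\star$.

The following estimates hold as long as $q_l$ stays below a small constant, which Step 5 verifies. We have $a_{j,l}/a_j=1+\mathcal O(q_l)$ and $d_l\le Cq_l$. Step 1 thus applies and gives $\|\hat\Psi^l\Pi\|\le Cu$. Each round moves $\hat X^l$ by at most $Cu$. By (3) and Taylor expansion,
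$$z^{l+1}=z^l-\eta_lS\big(\nabla^2f(x^\star)z^l+b^l+n^l\big),\qquad \|b^l\|\le C(q_l^2+u).\tag{D.3}$$
Here $S$ is diagonal, with entries $a_j^2/N$ on shared coordinates and $a_j^{-2}$ on head coordinates. The $n^l$ are bounded martingale differences, which we set to zero after $\hat X^l$ leaves the neighborhood in (A3). The shrinkage term is included in $b^l$.

*Step 3: Directions of positive curvature.* Write $\nabla^2f(x^\star)=U^TU$, where $U$ has full row rank. The eigenvalues of $Q=USU^T$ lie in $[1/(Cm),Cm]$.

The Stewart–Todd theorem [15], [16] states that, for a fixed $U$ of full row rank, $\|(USU^T)^{-1}US\|_2$ is bounded uniformly over all positive diagonal $S$. Thus $R=Q^{-1}US$ has norm at most $C$, and (D.3) becomes
$$Uz^{l+1}=(I-\eta_lQ)Uz^l-\eta_lQR(b^l+n^l).$$
In an eigendirection of $Q$ with eigenvalue $\theta$, the forcing at round $l$ reaches round $t$ with weight
$$\pi_l=\eta_l\theta\prod_{l<k<t}(1-\eta_k\theta).$$
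These weights are known at round $i$. They satisfy $0\le\pi_l\le Cu$ and $\sum_l\pi_l\le1$, so $\sum_l\pi_l^2\le Cu$.

By Azuma's inequality, the weighted noise exceeds $C\sqrt{u\log i}=C\rho$ with conditional probability at most $i^{-3}$. Take a union bound over the eigendirections, all $t\le2i$, and all possible starting rounds $i\ge t_0$. The total failure probability is at most $C/t_0$. Outside this event, using $u\le\rho$,
$$\|Uz^t\|\le C\Big(d\exp\Big[-\frac1{Cm}\sum_{l=i}^{t-1}\eta_l\Big]+\rho+\max_{i\le l<t}q_l^2\Big).\tag{D.4}$$

*Step 4: Rescaling directions.* Define
$$\ell_j(z)=\frac{2a_j^2\langle\Omega_j^\star,z_{\Omega_j}\rangle-2Na_j^{-2}\langle\psi_j^\star,z_{\psi_j}\rangle}{a_j^2+a_j^{-2}}.$$
Then $D_{j,l}/(a_j^2+a_j^{-2})$ equals a constant plus $\ell_j(z^l)+\mathcal O(q_l^2)$. Lemma 1 and (D.1) give $|\Delta D_{j,l}|\le C\eta_l^2(a_j^2+a_j^{-2})$. By (D.2),
$$|\ell_j(z^t)|\le C(d+Lu+q_t^2).\tag{D.5}$$

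Uniformly in $a$, we have $\|\ell_j\|\le C$ and $|\ell_j(k_j)|\ge1/C$, while $\ell_j(k_{j'})=0$ for $j'\ne j$. Assumption 2 therefore gives
$$\|z\|\le C\big(\|Uz\|+\max_j|\ell_j(z)|\big).\tag{D.6}$$

*Step 5: Contraction over one window.* Combining (D.4)–(D.6),
$$q_t\le C_1\big(d+L\rho+\max_{i\le l\le t}q_l^2\big),$$
where $C_1$ is large and independent of $L$. Put $E=2C_1(d+L\rho)$, so that $q_i=d\le E$. If $q_l\le E$ for $i\le l<t$, the one-step bound gives $q_t\le2E$. The last display then gives $q_t\le E/2+4C_1E^2\le E$ for small $\varepsilon'$. Hence $q_t\le E$ throughout the window.

The normalization in (4) is smooth near $X^\star$, and its derivative there annihilates the rescaling directions. Thus $d_t\le C(\|Uz^t\|+u+q_t^2)$, and (D.4) gives
$$d_{i'}\le C(e^{-L/C}d+\rho+E^2)\le d/2+C_2\rho$$
for large $L$ and then small $\varepsilon'$. By (D.2) and $a_{j,t}/a_j=1+\mathcal O(E)$, we also have $\rho_t\ge3\rho/4$ on the window.

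*Step 6: Chaining.* Let $i_0=t_0<i_1<\cdots$ be the successive window endpoints, and take $\varepsilon_{\rm tr}=\varepsilon'/(1+4C_2)$. As long as $\rho_{i_k}\le\varepsilon_{\rm tr}$, induction gives
$$d_{i_k}\le2^{-k}d_{t_0}+4C_2\rho_{i_k}\le\varepsilon'.$$
For $i_k<t\le i_{k+1}$, it follows that $d_t\le C(2^{-k}d_{t_0}+\rho_{t-1})$. Each window is finite, so this and Step 1 prove all the claims. ∎

## Appendix E: Proof of Theorem 1

Choose $j$ with $\Lambda_j=\Lambda>0$, so that $\kappa_j>0$, and drop $j$. By supercriticality, there is $\delta\in(0,\min\{1,\Lambda/2\})$ such that
$$\eta_t\exp\Big((\Lambda-2\delta)\sum_{l=t_0}^{t-1}\eta_l^2\Big)\to\infty.\tag{E.1}$$
Choose $\varepsilon<\min\{\varepsilon_0,\varepsilon_\delta,p/3\}$. Let $\mathcal S$ be the event that $d_t\le\varepsilon$ for all large $t$. We show that $\mathbb P(\mathcal S)=0$.

*Step 1: The effective rate stays bounded on $\mathcal S$.* Suppose that $t$ is large, $d_t\le\varepsilon$, and $\eta_ta_t^2>1$. Then $a_{t+1}\ge a_t/2$ by (A.2). Definition (4) implies $a_t\|Y^t\|\le d_t$. If also $d_{t+1}\le\varepsilon$, then
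$$\|Y^t\|+\|Y^{t+1}\|\le3\varepsilon/a_t<p\,\eta_ta_t.$$
Lemma 3 therefore gives $\mathbb P_t(d_{t+1}>\varepsilon)\ge p$.

By Lévy's conditional Borel–Cantelli lemma [17], adapted events almost surely occur infinitely often wherever their conditional probabilities have infinite sum. Hence, almost surely on $\mathcal S$,
$$\eta_ta_t^2\le1\quad\text{for all large }t.\tag{E.2}$$

*Step 2: The heads grow too fast.* Since $\sum_i\mathbb P(\mathcal A_i^c)<\infty$, the events $\mathcal A_i$ almost surely hold for all large $i$. On almost every path in $\mathcal S$, Lemma 2(a) thus gives a round $i$ and a finite $K$ such that
$$D_t\ge V_t:=(\Lambda_j-\delta)\sum_{l=i}^{t-1}\eta_l^2a_l^2-K,\qquad t\ge i.$$
So $D_t$ is bounded below, and by (A.4), $a_t$ is bounded away from zero. Since $\sum_l\eta_l^2=\infty$, we get $V_t\to\infty$.

Moreover, $a_t^2\ge D_t\ge V_t$, so $V_{t+1}\ge(1+(\Lambda_j-\delta)\eta_t^2)V_t$. Consequently, for all large $t$,
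$$a_t^2\ge\exp\Big((\Lambda_j-2\delta)\sum_{l=t_0}^{t-1}\eta_l^2\Big).\tag{E.3}$$
Together with (E.1), this contradicts (E.2). ∎

## Appendix F: Proof of Theorem 2

Work on the intersection of all $\mathcal A_i$, $i\ge t_0$, with the event of Lemma 4. Its probability tends to one as $t_0\to\infty$. Decrease $\varepsilon_{\rm tr}$ so that $\rho_t\le\varepsilon_{\rm tr}$ implies $\eta_tm_t\le1$.

Fix a small $\delta$, take $\varepsilon_\delta\le\varepsilon_0$ and $t_0\ge t_\delta$, and let $\tau$ be the first round with $d_t>\varepsilon_\delta$ or $\rho_t>\varepsilon_{\rm tr}$. Before $\tau$, both parts of Lemma 2 apply, and (11) gives $e_i\le C\eta_i^{1/3}$. In particular, (9) gives
$$|D_{j,l+1}-D_{j,l}|\le C\eta_l^{1/3},\qquad l+1<\tau.\tag{F.1}$$

*Step 1: A general bound on the scales.* Fix $j\ge1$ and $i\le t<\tau$, and let $s=\sum_{l=i}^{t-1}\eta_l^2$. Consider the longest run of rounds in $[i,t]$ that ends at $t$ and on which $D_j$ keeps the same sign, counting zero as positive. By (F.1), this run starts with $|D_j|\le|D_{j,i}|+C$.

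On a negative run, $a_j^2\le C$, so (8) gives
$$D_{j,t}\ge-|D_{j,i}|-C(1+s).$$
On a nonnegative run, $a_j^{-2}\le C$, so (9) gives
$$D_{j,t}\le|D_{j,i}|+C(1+s)+(\Lambda_j^++\delta)\sum_{l=i}^{t-1}\eta_l^2a_{j,l}^2.$$
By (A.4) and the discrete Gronwall inequality,
$$a_{j,t}^2+a_{j,t}^{-2}\le C(m_i+s)\,e^{(\Lambda_j^++\delta)s}.\tag{F.2}$$

*Step 2: Blocks with $\Lambda_j<0<\mu_j$.* The function $\Lambda_ja^2+\mu_ja^{-2}$ is strictly decreasing and vanishes at $a_\infty=(\mu_j/|\Lambda_j|)^{1/4}$. Let $D_\infty=a_\infty^2-N\|\psi_j^\star\|^2a_\infty^{-2}$, and fix $\zeta>0$.

If $\delta$ and $\varepsilon_\delta$ are small enough, (A.3) gives $\zeta'>0$ such that
$$D_j>D_\infty+\zeta\ \Longrightarrow\ (\Lambda_j+\delta)a_j^2+(\mu_j+\delta)a_j^{-2}\le-\zeta',$$
$$D_j<D_\infty-\zeta\ \Longrightarrow\ (\Lambda_j-\delta)a_j^2+(\mu_j-\delta)a_j^{-2}\ge\zeta'.$$
On any run $[i,t]$ spent on one side of the band $|D_j-D_\infty|\le\zeta$, (9) therefore yields
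$$|D_{j,t}-D_\infty|\le|D_{j,i}-D_\infty|+C\eta_i^{1/3}-\zeta'\sum_{l=i}^{t-1}\eta_l^2.\tag{F.3}$$
By (F.1), every maximal such run, except possibly an initial one, starts within $C\eta_i^{1/3}$ of the band. Hence $a_j^2+a_j^{-2}$ is bounded before $\tau$, uniformly in $t_0$.

*Step 3: Convergence.* In each subcritical case, there are $\gamma'<\gamma$ and $K$, independent of $t_0$, such that $m_t\le Kt^{\gamma'}$ for $t<\tau$:

- If $\alpha>1/2$, then $s$ is bounded in (F.2).
- If $\alpha=1/2$, choose $\delta$ with $c^2(\Lambda^++\delta)<1/2$ and use $s\le c^2\log t$ in (F.2).
- If $\alpha<1/2$, use Step 2 with $\zeta=1$.

Thus $\sup_{t<\tau}\rho_t\to0$ as $t_0\to\infty$. Choose $\varepsilon\le\min\{\varepsilon_{\rm tr},\varepsilon_\delta/(2C)\}$, with $C\ge1$ as in (11). For large $t_0$, we have $\tau>t_0$. If $\tau$ were finite, (11) would give $d_\tau\le\varepsilon_\delta$ and $\rho_\tau\le\varepsilon_{\rm tr}$, a contradiction. Hence $\tau=\infty$ and $\rho_t\to0$, and Lemma 4 gives $d_t\to0$.

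*Step 4: Asymptotics of the scales.* Since $d_t\to0$, Lemma 2 now applies with arbitrarily small $\delta$ from some round onward.

For $\alpha=1/2$, we have $\sum_{l<t}\eta_l^2=c^2\log t+\mathcal O(1)$. Bound (F.2) gives the upper bound in (12), and also the lower bound when $\Lambda_j\le0$. When $\Lambda_j>0$, the derivation of (E.3) applies to block $j$ and gives the lower bound.

For (14), note that $\sum_l\eta_l^2=\infty$, so every run in (F.3) ends. Later runs start at vanishing distance from the band. Thus $\limsup_t|D_{j,t}-D_\infty|\le\zeta$ for every $\zeta>0$, and (A.3) gives $a_{j,t}\to a_\infty$.

*Step 5: Disagreement exponents.* The map $v\mapsto v/\|v\|$ has derivative $P_j/\|\psi_j^\star\|$ at $\psi_j^\star$. Apply this to the vectors $a_{j,t}\psi_{n,j}^t$, which lie within $d_t$ of $\psi_j^\star$. Together with (11), this gives, for every $j\ge1$,
$$C^{-1}a_{j,t}\|P_jY_j^t\|-Cd_t\eta_ta_{j,t}^2\le\chi_t\le C\eta_tm_t.$$
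Also by (11), $\mathcal E_\psi^t\le C\eta_t^2m_t$. With (12), these upper bounds prove "$\le$" in (13).

Now choose $j$ with $\Lambda_j=\Lambda>0$. By Lemma 3 and Lévy's lemma, the event in (10) almost surely occurs infinitely often. Since $\eta_{t+1}a_{j,t+1}/(\eta_ta_{j,t})\to1$, we have $\|P_jY_j^t\|\ge p\,\eta_ta_{j,t}/3$ infinitely often. At all large such rounds,
$$\chi_t\ge\eta_ta_{j,t}^2/C,\qquad \mathcal E_\psi^t\ge\eta_t^2a_{j,t}^2/C.$$
With (12), this proves "$\ge$" in (13). ∎

## Appendix G: Proof of Corollary 1

At $X^\star$, both $G_j\mathbf 1$ and $H_j$ have mean zero. Averaging $B$ independent rollouts therefore divides $\nu_j$ and $\mu_j$ by $B$, and leaves (6) unchanged. Thus $\Lambda_j=2\kappa_j-\nu_j^{(1)}/B$, so $\Lambda<0$ for $B<B_\star$ and $\Lambda>0$ for $B>B_\star$. This proves (i).

If $W=J$, then $\Pi W=0$ and every $\kappa_j=0$, so $\Lambda<0$. The condition in (iii) also gives $\Lambda<0$. In both cases, every schedule in (1) is subcritical. ∎
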